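\documentclass[10pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,enumerate,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title[Detecting positive eigenvectors non-adaptively]{On the cost of detecting positive eigenvectors with non-adaptive test vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An algorithm of Lemmens, Lins and Nussbaum confirms that an order-preserving homogeneous map on $\R^n_{>0}$ has a positive eigenvector by evaluating it at random test vectors. Lemmens and White showed that ${n\choose\lceil n/2\rceil}$ iterations are needed, and that this many suffice if the vectors are tailored to the map. We determine the worst-case cost when the vectors are chosen in advance, knowing only a finite family that contains the map. For irreducible matrices, for maps with a strongly connected graph, and for maps with bounded slice spaces, the number of vectors required is exactly $n!$, $\lfloor(e-1)n!\rfloor-1$ and $2(\lfloor(e-1)n!\rfloor-n-1)$, respectively, for all $n\geq 3$. If the vectors are drawn independently from a best possible distribution, the worst-case expected number of iterations is $(c+o(1))\,n!\log n$, where $c$ equals $\frac12$, $e-1$ and $2+\cosh 1$, respectively.
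\end{abstract}

\maketitle

\section{Introduction}
An irreducible nonnegative matrix has a positive eigenvector. Nonlinear Perron-Frobenius theory (see \cite{LN}) seeks results of this kind for maps $f\colon\R^n_{>0}\to\R^n_{>0}$ which are {\em order-preserving}, so $y\leq z$ implies $f(y)\leq f(z)$, and {\em homogeneous}, so $f(\lambda y)=\lambda f(y)$ for $\lambda>0$. Two standard hypotheses take the place of irreducibility. Gaubert and Gunawardena \cite{GG} require a graph associated with $f$ to be strongly connected, which covers the weakly irreducible nonnegative tensors \cite{FGH}. Akian, Gaubert and Hochart \cite{AGH} characterise the weaker condition that all slice spaces of $f$ are bounded, which arises in the theory of zero-sum games.

Lemmens, Lins and Nussbaum \cite[Section 5]{LLN} proposed to confirm the existence of a positive eigenvector by evaluating $f$ at randomly selected test vectors. Lemmens and White \cite{LW} proved that this algorithm needs at least ${n\choose\lceil n/2\rceil}$ iterations, and raised the question whether the test vectors can be generated efficiently. To our knowledge theirs is the best published lower bound for the running time. It is attained, but by vectors that depend on $f$, whereas the algorithm selects its vectors without looking at $f$.

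The purpose of this paper is to find out how far the lower bound can be raised once this is taken into account. We show that every non-adaptive way of generating the vectors needs $n!$ iterations in the worst case, already for irreducible matrices with entries $0$ and $1$. For each of the three hypotheses above we determine the exact number of vectors that have to be fixed in advance (Theorem \ref{thm:fixed}), and the asymptotics of the expected running time under the best sampling distribution (Theorem \ref{thm:random}). So the question of Lemmens and White has a negative answer for non-adaptive methods. Our bounds concern this particular algorithm. They do not apply to the different tests in \cite{AGH} and \cite{Li}, which use limits of $f$ at the boundary of the cone.

\section{Preliminaries}
Throughout, $n\geq 3$, $[n]:=\{1,\ldots,n\}$, and $\one_A$ is the indicator vector of $A\subseteq[n]$. A {\em map} $f$ is an order-preserving homogeneous self-map of $\R^n_{>0}$. A {\em relabelling} of $f$ is a map $\sigma^{-1}\circ f\circ\sigma$, where $\sigma$ permutes the coordinates. A subset of $\R^n_{>0}$ is called {\em bounded} if it is bounded under Hilbert's metric, $d_H(y,z):=\log\max_{i,j}\frac{y_iz_j}{z_iy_j}$.

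We say that $y\in\R^n_{>0}$ {\em records} a nonempty proper subset $J$ of $[n]$ for $f$ if
\begin{equation}\label{eq:record}
\max_{j\in J}\frac{f(y)_j}{y_j}<\min_{j\in J^c}\frac{f(y)_j}{y_j}.
\end{equation}
Note that a vector records at most one set of each size. The following is \cite[Theorem 5.1]{LLN}.

\begin{theorem}
The set of eigenvectors of a map $f$ in $\R^n_{>0}$ is nonempty and bounded if and only if each nonempty proper subset of $[n]$ is recorded by some vector.
\end{theorem}

We state the resulting algorithm with no restriction on the test vectors, so that our lower bounds cover the versions in \cite{LLN} and \cite{LW}.

\begin{algorithm}\label{alg}
Given a map $f$, perform the two steps below until no nonempty proper subset of $[n]$ is left unmarked.
\begin{description}
\item[Step 1] Generate a test vector $y\in\R^n_{>0}$ and evaluate $f(y)$.
\item[Step 2] Mark the sets that $y$ records.
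\end{description}
\end{algorithm}

A {\em test set} for a family $\cF$ of maps is a set $S\subseteq\R^n_{>0}$ such that, for each $f\in\cF$, each nonempty proper subset of $[n]$ is recorded by a member of $S$. We write $T(f,\mu)$ for the expected number of iterations when the test vectors are drawn independently from a Borel probability measure $\mu$. For a class $\cC$ of maps we define
\[
N(\cC):=\sup_{\cF}\,\min\{|S|\colon S\mbox{ is a test set for }\cF\}
\quad\mbox{and}\quad
R(\cC):=\sup_{\cF}\,\inf_\mu\,\max_{f\in\cF}T(f,\mu),
\]
where $\cF$ ranges over the finite subfamilies of $\cC$. So the designer of Step 1 is given a finite list containing $f$, which only strengthens the lower bounds. In the upper bounds the list is used solely to decide how far apart the coordinates of the test vectors should be. Some information of this kind is indispensable, even for positive matrices, as the eigenvector can lie anywhere in $\R^n_{>0}$.

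These numbers can be infinite if there is no irreducibility assumption. For $a>0$ consider the linear map
\[
f(y):=(y_1+y_2,\ 2ay_3,\ 2y_2/a,\ y_2,\ldots,y_2),
\]
which has a unique positive eigenvector up to scaling. If $y$ records $\{1\}$, then $a/2<y_2/y_3<2a$. Taking $a=4,4^2,4^3,\ldots$ we see that $N$ and $R$ are infinite for this class.

\section{Connection with orderings of the coordinates}
For nonlinear maps we use logarithmic coordinates, $x=\log y$, and identify $f$ with $F:=\log\circ f\circ\exp$. Then $F\colon\R^n\to\R^n$ is order-preserving and commutes with the addition of constant vectors. With $d(x):=F(x)-x$, inequality (\ref{eq:record}) reads
\[
\max_{j\in J}d_j(x)<\min_{j\in J^c}d_j(x).
\]
The {\em dual} map is $F^*(x):=-F(-x)$. Clearly $x$ records $J$ for $F$ if and only if $-x$ records $J^c$ for $F^*$.

We say that a nonempty set $A\subset[n]$ {\em lifts} $j\notin A$ if $F_j(t\one_A)\to\infty$ as $t\to\infty$. In that case every larger set not containing $j$ also lifts $j$. The pairs $(A,j)$ are the hyperarcs used in \cite{AGH}. We consider three classes of maps.
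\begin{itemize}
\item $\cL_n$ consists of the maps $y\mapsto My$ with $M$ an irreducible nonnegative matrix. Here $A$ lifts $j$ if and only if $M_{ji}>0$ for some $i\in A$.
\item $\cG_n$ consists of the maps whose {\em graph}, which has an arc from $i$ to $j$ when $\{i\}$ lifts $j$, is strongly connected. Up to the direction of the arcs this is the graph of \cite{GG}.
\item $\cS_n$ consists of the maps for which all {\em slice spaces} $\{y\colon \alpha y\leq f(y)\leq\beta y\}$, with $\alpha,\beta>0$, are bounded.
\end{itemize}
We need the following part of \cite[Theorem 1.2]{AGH}, see also \cite[Theorem 1.2]{Li}.

\begin{theorem}[Akian, Gaubert, Hochart]\label{thm:AGH}
A map $F$ belongs to $\cS_n$ if and only if there are no proper subsets $A,B$ of $[n]$, with $A\cup B=[n]$, such that $A$ lifts no element for $F$ and $B$ lifts no element for $F^*$.
\end{theorem}

In particular, $\cL_n\subseteq\cG_n\subseteq\cS_n$, and $\cS_n$ is closed under duality. It is also shown in \cite{AGH} that $\cS_n$ consists precisely of the maps that have a nonempty bounded set of eigenvectors after every positive rescaling of their components.

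An {\em admissible ordering} for a nonempty proper subset $J$ is a listing of $J^c$ in which each element is lifted by the union of $J$ and the elements listed before it. Let $\omega(J)$ be the number of admissible orderings for $J$.

\begin{lemma}\label{lem:orders}
Let $J$ be a nonempty proper subset of $[n]$.
\begin{enumerate}[(a)]
\item If $F\in\cG_n$, then $\omega(J)\geq1$. If $F\in\cS_n$, then $J$ has an admissible ordering for $F$, or $J^c$ has one for $F^*$.
\item If $\omega(J)\geq 1$, then every partial listing of $J^c$ with the lifting property is the beginning of an admissible ordering.
\item The positions of an element in two admissible orderings for $J$ differ by less than $\omega(J)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Add lifted elements to $J$ for as long as possible, and call the result $A$. If $F\in\cG_n$, then $A=[n]$. If $F\in\cS_n$, form $B$ from $J^c$ and $F^*$ in the same way. Then $A$ or $B$ equals $[n]$ by Theorem \ref{thm:AGH}. This proves (a). For (b), append the missing elements in the order in which they occur in some admissible ordering.

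Given two admissible orderings, take the first place at which they differ, and let $j$ be the entry of the second one there. In the first one, move $j$ forward to that place one step at a time. All intermediate orderings are admissible. By repeating this we join the two orderings by adjacent transpositions. So the positions taken by any element form an interval of integers, which gives (c).
\end{proof}

Orderings give rise to test vectors. Given $t_1,\ldots,t_{n-1}>0$, put $h_s:=t_s+\cdots+t_{n-1}$ and $h_n:=0$. For a set $I$ of size $k\in[n-1]$ and a listing $\pi=(v_{k+1},\ldots,v_n)$ of $I^c$, define the {\em staircase} $x=x(I,\pi)$ by $x_i:=h_k$ for $i\in I$ and $x_{v_s}:=h_s$ for $s>k$. We call $k$ its {\em width}. There are $n!/k!$ staircases of width $k$. The next lemma uses a separation of scales similar to that in \cite[Lemma 3.2]{Li}.

\begin{lemma}\label{lem:stairs}
For each finite family of maps one can choose $t_1,\ldots,t_{n-1}$ so that the following hold for every member of the family.
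\begin{enumerate}[(a)]
\item If $\pi$ is admissible for $J$, then $x(J,\pi)$ records $J$.
\item If, in addition, $|J|\geq2$ and $i\in J$ is not lifted by $J\setminus\{i\}$, then $x(J\setminus\{i\},(i,\pi))$ records $J$.
\item If $J=[n]\setminus\{j\}$ lifts $j$, then $-x(\{j\},\pi)$ records $J$ for every listing $\pi$ of $J$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $C$ such that, for every $F$ in the family, $F_j(0)\leq C$ for all $j$, and $F_j(t\one_A)\leq C$ for all $t\geq0$ whenever $j\notin A$ is not lifted by $A$. As $h_s$ depends only on $t_s,\ldots,t_{n-1}$, we can choose $t_{n-1},t_{n-2},\ldots,t_1$ in turn such that
\[
F_j(t_{s-1}\one_A)>C+h_s\mbox{\quad whenever $A$ lifts $j$ and $2\leq s\leq n$.}
\]
Let $x=x(I,\pi)$. If $j\in I$, then $x_j$ is a largest coordinate, so $d_j(x)\leq F_j(0)\leq C$. Now let $j=v_s$ and $A:=I\cup\{v_{k+1},\ldots,v_{s-1}\}$. Then
\[
t_{s-1}\one_A\leq x\leq h_s\one_{[n]}+h_1\one_A.
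\]
So $d_j(x)>C$ if $A$ lifts $j$, and $d_j(x)\leq C$ otherwise. This gives (a) and (b).

For (c) let $z:=-x(\{j\},\pi)$. Then $-h_1\one_{[n]}+t_1\one_J\leq z\leq0$ and $z_j=-h_1$. Hence $d_i(z)\leq C+h_2<F_j(t_1\one_J)\leq d_j(z)$ for all $i\in J$.
\end{proof}

Staircases turn out to be optimal for $\cG_n$ and $\cS_n$. In the next two sections we prove the following results.

\begin{theorem}\label{thm:fixed}
For all $n\geq3$,
\[
N(\cL_n)=n!,\qquad N(\cG_n)=\lfloor(e-1)n!\rfloor-1,\qquad N(\cS_n)=2\big(\lfloor(e-1)n!\rfloor-n-1\big).
\]
\end{theorem}

\begin{theorem}\label{thm:random}
As $n\to\infty$,
\[
\frac{R(\cL_n)}{n!\log n}\to\frac12,\qquad \frac{R(\cG_n)}{n!\log n}\to e-1,\qquad \frac{R(\cS_n)}{n!\log n}\to2+\cosh1.
\]
\end{theorem}

\section{Proof of Theorem \ref{thm:fixed}}
Since $\sum_{k=0}^n n!/k!=\lfloor e\,n!\rfloor$, the last two assertions can be written as
\begin{equation}\label{eq:sums}
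N(\cG_n)=\sum_{k=1}^{n-1}\frac{n!}{k!}\mbox{\quad and\quad}N(\cS_n)=2\sum_{k=1}^{n-2}\frac{n!}{k!}.
\end{equation}
We start with the lower bounds.

\begin{lemma}\label{lem:tensor}
Let $I$ have size $k\in[n-1]$ and let $\pi=(v_{k+1},\ldots,v_n)$ list $I^c$. There is a map $F_{I,\pi}\in\cG_n$ such that every $x$ which records $I$ satisfies
\begin{equation}\label{eq:order}
\min_{i\in I}x_i>x_{v_{k+1}}>\cdots>x_{v_n}.
\end{equation}
Moreover, if $g_1,\ldots,g_{n-1}\geq 0$ are the gaps between consecutive coordinates of $x$, sorted from largest to smallest, then
\begin{equation}\label{eq:gaps}
g_s>(g_1+\cdots+g_{k-1})+(g_{s+1}+\cdots+g_{n-1})\mbox{\quad for }k\leq s\leq n-1.
\end{equation}
\end{lemma}
\begin{proof}
Fix $v_k\in I$ and define
\[
f(y)_i:=(y_1^2+\cdots+y_n^2)^{1/2}\mbox{ for }i\in I,\qquad f(y)_{v_s}:=(y_{v_{s-1}}y_{v_n})^{1/2}\mbox{ for }s>k.
\]
The graph contains the path $v_k,\ldots,v_n$ and all arcs ending in $I$, so it is strongly connected. Suppose that $x$ records $I$, and put $\theta:=\max_ix_i-\min_{i\in I}x_i$ and $u_s:=x_{v_s}-x_{v_n}$. As $\max_{i\in I}d_i(x)\geq\theta$, we have $d_{v_{s+1}}(x)>\theta$, that is,
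\[
u_s>2u_{s+1}+2\theta\mbox{\quad for }k\leq s\leq n-1.
\]
Since $u_n=0$, it follows that $u_k>\cdots>u_n$ and
\[
\min_{i\in I}x_i-x_{v_{k+1}}\geq u_k-\theta-u_{k+1}>\theta+u_{k+1}.
\]
This gives (\ref{eq:order}). Consequently $\theta=g_1+\cdots+g_{k-1}$ and $u_{s+1}=g_{s+1}+\cdots+g_{n-1}$ for $s\geq k$. Now (\ref{eq:gaps}) follows from the last display for $s=k$, and from the one before it for $s>k$.
\end{proof}

Note that these maps come from weakly irreducible tensors of order three with entries $0$ and $1$.

\begin{corollary}\label{cor:fixedlower}
The three values in Theorem \ref{thm:fixed} are lower bounds.
\end{corollary}
\begin{proof}
Let $My:=(y_1+y_n,y_1,y_2,\ldots,y_{n-1})$. This matrix is irreducible and $(My)_1/y_1>1$. So a vector that records $\{1\}$ satisfies $y_1>y_2>\cdots>y_n$. A test set for the relabellings of $M$ therefore has at least $n!$ elements.

Let $\Omega(I,\pi)$ be the set of vectors satisfying (\ref{eq:order}) and (\ref{eq:gaps}). For such a vector $g_k$ is the unique largest gap, so the vector determines $k$, and then $I$ and $\pi$. Thus the sets $\Omega(I,\pi)$ are pairwise disjoint. A test set for the maps $F_{I,\pi}$ meets each of them, which gives the bound for $\cG_n$.

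A test set for these maps and their duals also meets each set $-\Omega(I,\pi)$. Suppose that $x\in\Omega(I,\pi)$ and $-x\in\Omega(I',\pi')$, where $|I|,|I'|\leq n-2$. The position of the largest gap shows that $|I|+|I'|=n$, so both sets have at least two elements. By (\ref{eq:gaps}) with $s=n-1$ we get $g_{n-1}>g_1$. The same inequality for $-x$ reads $g_1>g_{n-1}$, which is absurd. So the sets $\pm\Omega(I,\pi)$ with $|I|\leq n-2$ are pairwise disjoint, and the bound for $\cS_n$ follows.
\end{proof}

For matrices we use other test vectors. Multiplying a matrix by a positive number does not affect (\ref{eq:record}). So, given a finite family in $\cL_n$, we may assume that all nonzero entries are at least $1$ and all row sums are at most some $\kappa>1$. For a listing $v=(v_1,\ldots,v_n)$ of $[n]$ define $y^v$ by $y^v_{v_s}:=\kappa^{-2^s}$.

\begin{lemma}\label{lem:matrix}
For such a matrix $M$, each nonempty proper subset $J$ is recorded by at least $|J|!\,\omega(J)$ of the $n!$ vectors $y^v$.
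\end{lemma}
\begin{proof}
Let $k:=|J|$, and let $v$ consist of any listing of $J$ followed by an admissible ordering for $J$. Put $y:=y^v$. If $j\in J$, then $(My)_j/y_j\leq\kappa\cdot\kappa^{-2}\cdot\kappa^{2^k}<\kappa^{2^k}$. If $j=v_s$ with $s>k$, then $(My)_j/y_j\geq y_{v_{s-1}}/y_{v_s}\geq\kappa^{2^k}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
By Corollary \ref{cor:fixedlower} only the upper bounds remain. Lemmas \ref{lem:orders}(a) and \ref{lem:matrix} give $N(\cL_n)\leq n!$. By Lemma \ref{lem:stairs}(a) the staircases form a test set for a finite family in $\cG_n$.

Now take a finite family in $\cS_n$, which we may assume to be closed under duality. Let $S$ consist of the staircases of width at most $n-2$ and their negatives. By Lemma \ref{lem:stairs}(a) and (c), each set with an admissible ordering is recorded by a member of $S$. As $S=-S$, the same is true of each $J$ such that $J^c$ has an admissible ordering for $F^*$. So $S$ is a test set by Lemma \ref{lem:orders}(a), and (\ref{eq:sums}) follows.
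\end{proof}

The gap between $n!$ and the bound of \cite{LW} is due to zero entries combined with non-adaptivity. For a positive matrix every ordering is admissible, so $y^v$ records all proper initial segments of $v$. A minimal partition of the subsets of $[n]$ into chains then yields a test set of size ${n\choose\lceil n/2\rceil}$. On the other hand, an adaptive method can learn any irreducible matrix from $n$ evaluations, after which ${n\choose\lceil n/2\rceil}$ more suffice by \cite{LW}.

\section{Proof of Theorem \ref{thm:random}}
With random test vectors, what matters is how many sets can be hard to record for one and the same map. We first prove the lower bounds. Write $H_m:=1+\frac12+\cdots+\frac1m$.

\begin{lemma}\label{lem:average}
Let $F$ be a map, let $\cJ$ be a collection of $m$ nonempty proper subsets of $[n]$ of equal size, and let $Y$ and $Z$ be Borel sets of vectors. Suppose that, for each $J\in\cJ$ and $x\notin Z$, the number of permutations $\sigma$ such that $\sigma x$ records $J$ is at most $q$, and is $0$ unless $x\in Y$. If $T(F',\mu)\leq\rho<\infty$ for all relabellings $F'$ of $F$, then
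\[
\mu(Y)\geq\frac{n!}{q}\Big(\frac{H_m}{\rho}-\mu(Z)\Big).
\]
\end{lemma}
\begin{proof}
Put $p:=q\mu(Y)/n!+\mu(Z)$. By averaging over $\sigma$ we find a relabelling for which the probabilities $p_1,\ldots,p_m$ of recording the relabelled members of $\cJ$ have mean at most $p$. These $m$ events are disjoint, because the sets have equal size. The coupon collector formula (see \cite{FGT}) for the expected time until all of them have occurred gives
\[
\rho\geq\int_0^\infty\Big(1-\prod_{i=1}^m(1-e^{-p_it})\Big)dt\geq\int_0^\infty\big(1-(1-e^{-pt})^m\big)dt=\frac{H_m}{p}.
\]
The second inequality holds because $u\mapsto\log(1-e^{-ut})$ is increasing and concave.
\end{proof}

\begin{lemma}\label{lem:linlower}
For $n\geq4$ we have $R(\cL_n)\geq\frac12\,n!\,H_{\lfloor n/2\rfloor}$.
\end{lemma}
\begin{proof}
Read indices modulo $n$. For $0<a<1$ define an irreducible matrix $M$ by
\[
(My)_{2b-1}:=\frac{y_{2b}}{a}+\frac a2\,y_{2b-2},\qquad (My)_{2b}:=ay_{2b-1}\qquad(1\leq b\leq n/2),
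\]
and $(My)_n:=\frac a2y_{n-1}$ if $n$ is odd. Let $Z_a$ be the set of $y$ for which some ratio $y_i/y_j$ lies in $[1/a,2/a]$. Suppose that $y\notin Z_a$ records $J=\{2c-1,2c\}$. Put $r_j:=(My)_j/y_j$ and $\theta:=\max_{j\in J}r_j$. As $r_{2c-1}r_{2c}>1$, we have $\theta>1$.

If $b\neq c$, then $r_{2b}>\theta>1$, and hence $r_{2b}>2$, since $y\notin Z_a$. Therefore
\[
\frac a2\,\frac{y_{2b-2}}{y_{2b-1}}=r_{2b-1}-\frac1{r_{2b}}>\theta-\frac12>\frac\theta2.
\]
It follows that $y_j<ay_{j-1}/\theta$ for all $j\notin J$. Also, $r_{2c-1}\leq\theta$ gives $y_{2c-1}>y_{2c}/(a\theta)>y_{2c+1}$. So $J$ carries the two largest coordinates, and the others are in a prescribed strict order. Thus Lemma \ref{lem:average} applies with $q=2$, $m=\lfloor n/2\rfloor$, $Z=Z_a$ and $Y$ the set of all vectors.

Let $\rho>R(\cL_n)$, and consider all relabellings of the matrices with $a=4^{-1},\ldots,4^{-L}$. There is a $\mu$ with $T\leq\rho$ on this family. Each vector lies in at most $n^2$ of the sets $Z_a$, so $\mu(Z_a)\leq n^2/L$ for one of them. Hence $1\geq\frac12n!\,(H_m/\rho-n^2/L)$, and we let $L\to\infty$.
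\end{proof}

For the nonlinear classes we use maps of the form
\begin{equation}\label{eq:form}
F_j(x):=\max\big\{x_j,\ (1-\varepsilon)\min_ix_i+\varepsilon G_j(x)\big\},
\end{equation}
where $0<\varepsilon\leq\frac12$ and each $G_j$ is built from the coordinates by taking maxima and minima. For such a map $A$ lifts $j\notin A$ if and only if $G_j(\one_A)=1$. We normalise test vectors so that $\min_ix_i=0$. Then
\[
d_j(x)=\max\{0,\ \varepsilon G_j(x)-x_j\}.
\]

Call $x$ {\em $\varepsilon$-generic} if, after this normalisation, no ratio of two positive coordinates lies in $[\varepsilon^2,\varepsilon]$. Write $\alpha\gg\beta$ if $\beta<\varepsilon^2\alpha$. For a generic $x$ the set $[n]$ splits into totally ordered {\em clusters}. The zero coordinates form the lowest cluster, two positive coordinates lie in the same cluster if their ratio is in $(\varepsilon,1/\varepsilon)$, and $x_i\gg x_j$ precisely when $i$ lies in a higher cluster than $j$. We write $\alpha\succeq\beta$ if $\beta\gg\alpha$ fails. The {\em type} of $x$ is
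\[
\chi+\sum_Q2\lfloor|Q|/2\rfloor,
\]
where $Q$ runs over the clusters and $\chi\in\{0,1\}$ is the parity of the size of the top cluster.

Each $G_j(x)$ equals a coordinate of $x$. So, for generic $x$, we have $\frac12\varepsilon G_j(x)<d_j(x)\leq\varepsilon G_j(x)$ if $G_j(x)\gg x_j$, and $d_j(x)=0$ otherwise. Consequently, if a generic $x$ records $J$, then
\begin{enumerate}[(i)]
\item $G_j(x)\gg x_j$ for all $j\notin J$;
\item if $i\in J$, $j\notin J$ and $G_i(x)\gg G_j(x)$, then $x_i\succeq G_i(x)$.
\end{enumerate}

\begin{lemma}\label{lem:cycle}
Let $1\leq k\leq n-2$ and $0<\varepsilon\leq\frac12$. There is a map in $\cG_n$, and a collection of $\lfloor n/k\rfloor$ sets $J$ of size $k$, with the following property. If $x$ is $\varepsilon$-generic, then $\sigma x$ records a given $J$ for at most $k!$ permutations $\sigma$, and for none unless $x$ has type $k$.
\end{lemma}
\begin{proof}
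The sets are the blocks $\{(b-1)k+1,\ldots,bk\}$ with $1\leq b\leq n/k$. Reading indices modulo $n$, put $G_j(x):=\max\{x_{j-1},x_{j+k-1}\}$ if $j$ is the first element of a block, and $G_j(x):=x_{j-1}$ otherwise. The map (\ref{eq:form}) lies in $\cG_n$, as $\{j-1\}$ lifts $j$.

Suppose that a generic $x$ records the block $J$ with last element $c$. By (i), $x_{j-1}\gg x_j$ for each $j\notin J$ which is not the first element of a block. If $j\notin J$ is a first element, this shows that $x_{j+k-1}\leq x_j$, so (i) again forces $x_{j-1}\gg x_j$. Thus
\[
x_c\gg x_{c+1}\gg\cdots\gg x_{c+n-k}\mbox{\quad and\quad}G_{c+2}(x)=x_{c+1}.
\]
Now apply (ii) with $j=c+2$ to the elements of $J$ in increasing order. As $G_{c-k+1}(x)\geq x_c$, we obtain successively
\[
x_{c-k+1}\succeq x_c,\quad x_{c-k+2}\succeq x_{c-k+1},\quad\ldots,\quad x_c\succeq x_{c-1},
\]
where only the first relation is present if $k=1$. So $J$ is the top cluster, and the other clusters are singletons in a prescribed order. This implies the assertion.
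\end{proof}

In $\cS_n$ far more sets can be hard at the same time.

\begin{lemma}\label{lem:pairs}
Let $k\geq2$, $0<\varepsilon\leq\frac12$, $p:=\lfloor k/2\rfloor$ and $\ell:=\lfloor(n-3)/2\rfloor\geq p$. There is a map in $\cS_n$, and a collection of ${\ell\choose p}$ sets of size $k$, with the property stated in Lemma \ref{lem:cycle}.
\end{lemma}
\begin{proof}
Call $\{2b,2b+1\}$, for $1\leq b\leq\ell$, a {\em pair}. Put
\[
G_1(x):=\max_ix_i,\qquad G_{2b}(x):=\max\{x_{2b+1},\min_{i<2b}x_i\},\qquad G_{2b+1}(x):=x_{2b},
\]
and $G_j(x):=\min_{i<j}x_i$ for $j>2\ell+1$. Each nonempty proper subset lifts the least element outside it, so the map (\ref{eq:form}) lies in $\cS_n$ by Theorem \ref{thm:AGH}. The collection consists of the unions of $p$ pairs, with the element $1$ added if $k$ is odd.

Suppose that a generic $x$ records such a set $J$. For a pair outside $J$, (i) gives first $x_{2b}\gg x_{2b+1}$ and then $\min_{i<2b}x_i\gg x_{2b}$. Applying (i) also to the unpaired elements, we find that $x_i\gg x_j$ whenever $j\notin J$ and $i<j$, and that $1$ is not in the top cluster if $1\notin J$. So the elements of $J^c$ lie in distinct clusters, in a prescribed order, and none lies in the top cluster.

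As $n-1,n\notin J$, we have $x_i\gg x_{n-1}=G_n(x)$ for all $i\in J$. Applying (ii) with $j=n$ we see that the two elements of each pair in $J$ lie in the same cluster, and that $1$ lies in the top cluster if $1\in J$.

Let $Q_0,Q_1,\ldots$ be the clusters, starting from the top, and let $p_r$ be the number of pairs of $J$ in $Q_r$. We have shown that $|Q_0|=2p_0+\chi$, where $\chi$ is the parity of $k$, and that $|Q_r|\in\{2p_r,2p_r+1\}$ for $r\geq1$. So $x$ has type $k$. Furthermore, the cluster sizes determine the numbers $p_r$ and the cluster of each element outside the pairs of $J$. To specify a permutation of a given generic vector that records $J$, it remains to distribute the $p$ pairs and to arrange the coordinates within each cluster. The number of such permutations is therefore at most
\[
\frac{p!}{\prod_rp_r!}\prod_r|Q_r|!\ \leq\ p!\,\frac{(2p_0+\chi)!}{p_0!}\prod_{r\geq1}a(p_r),\mbox{\quad where }a(s):=\frac{(2s+1)!}{s!}.
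\]
Since $a(0)=1$ and $a(s+1)/a(s)=4s+6$ is increasing, $a(s)a(s')\leq a(s+s')$. If $\chi=1$, the bound is at most $p!\,a(p)=k!$. If $\chi=0$, then $p_0\geq1$ and $(2p_0)!/p_0!=2a(p_0-1)$, so the bound is at most $2\,p!\,a(p-1)=k!$.
\end{proof}

\begin{corollary}\label{cor:randomlower}
The three constants in Theorem \ref{thm:random} are lower bounds for the respective lower limits.
\end{corollary}
\begin{proof}
For $\cL_n$ this is Lemma \ref{lem:linlower}. Fix $K\geq2$ and let $n\geq2K+3$. Put $\varepsilon_r:=2^{-3^r}$ for $1\leq r\leq L$, and let $Z_r$ be the set of $x$ such that $x$ or $-x$ is not $\varepsilon_r$-generic. The intervals $[\varepsilon_r^2,\varepsilon_r]$ are disjoint, so each $x$ lies in at most $2n^2$ of these sets. Hence for every $\mu$ there is an $r$ with $\mu(Z_r)\leq2n^2/L$.

For this $r$, let $Y_k$ be the set of $\varepsilon_r$-generic vectors of type $k$. If $x\in Y_k$ with $k\leq K$, its top cluster has at most $K$ elements. So more than half of its coordinates are smaller than $\frac12(\max_ix_i+\min_ix_i)$. It follows that the $2K$ sets $\pm Y_1,\ldots,\pm Y_K$ are pairwise disjoint.

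Let $\rho>R(\cG_n)$. Choose $\mu$ with $T\leq\rho$ for all relabellings of the maps of Lemma \ref{lem:cycle} with $k\leq K$ and $\varepsilon\in\{\varepsilon_1,\ldots,\varepsilon_L\}$. By Lemma \ref{lem:average},
\[
1\geq\sum_{k=1}^K\mu(Y_k)\geq\sum_{k=1}^K\frac{n!}{k!}\Big(\frac{H_{\lfloor n/k\rfloor}}{\rho}-\frac{2n^2}{L}\Big).
\]
Letting $L\to\infty$ gives $R(\cG_n)\geq n!\sum_{k\leq K}H_{\lfloor n/k\rfloor}/k!$. Now divide by $n!\log n$, let $n\to\infty$, and then let $K\to\infty$.

For $\cS_n$ we use Lemma \ref{lem:cycle} for $k=1$ and Lemma \ref{lem:pairs} for $2\leq k\leq K$. We also include the dual maps, which with the complementary sets give the same bounds for $\mu(-Y_k)$. The same argument yields
\[
R(\cS_n)\geq2\,n!\Big(H_n+\sum_{k=2}^K\frac{H_{m_k}}{k!}\Big),\mbox{\quad where }m_k:={\ell\choose\lfloor k/2\rfloor}.
\]
Here $H_{m_k}/\log n\to\lfloor k/2\rfloor$, and
\begin{equation}\label{eq:cosh}
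2\Big(1+\sum_{k\geq2}\frac{\lfloor k/2\rfloor}{k!}\Big)=2+\sum_{k\geq1}\frac{k}{k!}-\sum_{k\ \mathrm{odd}}\frac1{k!}=2+\cosh1.
\end{equation}
This completes the proof.
\end{proof}

For the upper bounds we show that no map has substantially more hard sets than those above. Implied constants never depend on $n$ or on the map.

\begin{lemma}\label{lem:countG}
Fix $k,s\geq1$. For a map in $\cG_n$ there are $O(n)$ sets $J$ of size $k$ with $\omega(J)\leq s$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:orders}(b), if a path in the graph starts in $J$, then its vertices outside $J$ form the beginning of an admissible ordering for $J$.

Fix a set $J_0$ as in the statement, and let $z$ be the last element of an admissible ordering for $J_0$. Take a path $w_0,\ldots,w_L=z$, with distinct vertices, starting in $J_0$. Then $z$ has position $n-k$ in one admissible ordering, and position at most $L$ in another. By Lemma \ref{lem:orders}(c), $L>n-k-s$. So the path misses fewer than $k+s$ vertices.

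Let $J$ be any set as in the statement that meets the path, and let $w_a$ be its first vertex on the path. Suppose that $w_b\in J$ for some $b$ with $a+k+s\leq b\leq L-k$. Then there is a first vertex $w$ after $w_b$ that is not in $J$, and $J$ lifts $w$. So $w$ has position $1$ in some admissible ordering for $J$. But at least $s$ vertices between $w_a$ and $w_b$ lie outside $J$, and by following the path from $w_a$ we obtain an admissible ordering in which they precede $w$. This contradicts Lemma \ref{lem:orders}(c).

So each element of $J$ is off the path, or among $w_a,\ldots,w_{a+k+s-1}$, or among the last $k$ vertices. There are at most $n$ choices for $a$, and only $O(1)$ sets miss the path.
\end{proof}

For $|J|\geq2$ let $\nu(J)$ be the number of $i\in J$ which are not lifted by $J\setminus\{i\}$.

\begin{lemma}\label{lem:countS}
Fix $k\geq2$. For any map, the number of sets $J$ of size $k$
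\begin{enumerate}[(a)]
\item with $1\leq\omega(J)\leq2$ and $\nu(J)\leq1$ is $O(n^{k-1})$;
\item with $\omega(J)=1$ and $\nu(J)=0$ is $O(n^{\lfloor k/2\rfloor})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $J$ in (a) can be written as $A\cup\{i\}$, where $A$ lifts $i$. If four of them had the same $A$, then one of them would lift three different elements, and so have three admissible orderings by Lemma \ref{lem:orders}(b). Hence there are at most $3{n\choose k-1}$ such sets.

Let $J\neq J'$ be two sets as in (b), and let $\pi$ be the admissible ordering for $J$. Let $i$ be the element of $J'\setminus J$ that comes last in $\pi$. As $J'\setminus\{i\}$ lifts $i$ and $\pi$ is unique, Lemma \ref{lem:orders}(b) shows that $i$ is listed as soon as the rest of $J'$ is present. So either $J'\setminus J$ consists of the first element of $\pi$, which leaves at most $k$ possibilities for $J'$, or $J'$ contains two consecutive elements of $\pi$.

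Let $\varphi(r)$ be the largest number of sets in (b) that contain a given set of size $k-r$, and put $\varphi(r):=0$ for $r<0$. Applying the previous paragraph with $J$ one of these sets, we get
\[
\varphi(r)\leq1+k+n\,\varphi(r-2)\mbox{\quad for }0\leq r\leq k.
\]
Thus $\varphi(k)=O(n^{\lfloor k/2\rfloor})$.
\end{proof}

We can now complete the proof of the second main result.

\begin{proof}[Proof of Theorem \ref{thm:random}]
By Corollary \ref{cor:randomlower} it remains to construct the distributions. Suppose that each nonempty proper subset $J$ is recorded with probability $p_J\geq W(J)/(c\,n!)$, where $W(J)\geq\frac12$. With $\tau:=\lceil c\,n!\log n\rceil$ we have
\[
T(f,\mu)\leq\tau+\sum_J\frac{(1-p_J)^\tau}{p_J}\leq1+c\,n!\Big(\log n+2\sum_Jn^{-W(J)}\Big).
\]
So it suffices to achieve
\begin{equation}\label{eq:goal}
\sum_Jn^{-W(J)}=O(1)
\end{equation}
with a fixed $c$ arbitrarily close to the asserted constant. The sets with $W(J)\geq|J|$ contribute at most $\sum_k{n\choose k}n^{-k}\leq e$ to this sum, and may be ignored.

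{\em The class $\cL_n$.} Normalise the matrices as before Lemma \ref{lem:matrix}, and define $z^v$ by $z^v_{v_s}:=\kappa^{2^{n+1-s}}$. Fix $0<\delta<1$. Choose $v$ uniformly at random, and use $y^v$ with probability $1-\delta$ and $z^v$ with probability $\delta$. Let $c:=1/(2-2\delta)$. By Lemma \ref{lem:matrix} we may take $W(J)=\frac12|J|!\,\omega(J)$. This is at least $|J|$ if $|J|\geq3$, or if $|J|=2$ and $\omega(J)\geq2$. By Lemma \ref{lem:countG} there are $O(n)$ other sets of size two, and they have $W(J)=1$.

For a singleton $\{j\}$ let $B_j:=\{i\neq j\colon M_{ii}\geq M_{jj}\}$. Let $v$ consist of $j$, then any listing of $B_j$, and then (if anything is left) an admissible ordering for $\{j\}\cup B_j$. Put $r_i:=(Mz^v)_i/z^v_i$. Then
\[
r_j\leq\kappa\mbox{\quad and\quad}r_j\leq M_{jj}+\kappa^{1-2^{n-1}}.
\]
Each row has a nonzero off-diagonal entry, so $r_i\geq M_{ii}+\kappa^{2-2^{n-1}}>r_j$ for $i\in B_j$. For the remaining $i\neq j$ we have $r_i\geq\kappa^2>r_j$. So at least $|B_j|!$ of the vectors $z^v$ record $\{j\}$. Choose $b$ with $\delta\,b!\geq2$. We may then take $W(\{j\})=1$ whenever $|B_j|\geq b$. There are at most $b$ other indices $j$, since among any $b+1$ indices the one with the smallest diagonal entry has $|B_j|\geq b$. This proves (\ref{eq:goal}), and we let $\delta\to0$.

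{\em The class $\cG_n$.} Fix $K$. Put $w_k:=1$ for $k\leq K$ and $w_k:=k$ for $k>K$, and let $c:=\sum_{k\geq1}w_k/k!$. Give each staircase of width $k$ probability $w_k/(c\,n!)$, and distribute the remaining mass arbitrarily. By Lemma \ref{lem:stairs}(a) we may take $W(J)=w_{|J|}\,\omega(J)\geq1$. If $W(J)<|J|$, then $|J|\leq K$ and $\omega(J)\leq K$. There are $O(n)$ such sets by Lemma \ref{lem:countG}. So (\ref{eq:goal}) holds, and $c\to e-1$ as $K\to\infty$.

{\em The class $\cS_n$.} We may assume that the family is closed under duality. Put $w_1:=1$, $w_k:=\lfloor k/2\rfloor$ for $2\leq k\leq K$, and $w_k:=k$ for $k>K$. Let $c:=2\sum_{k\geq1}w_k/k!$. Place mass $w_k/(c\,n!)$ on each staircase of width $k$ and on its negative, and distribute the remaining mass arbitrarily.

By Lemma \ref{lem:orders}(a) and duality it suffices to bound the part of the sum in (\ref{eq:goal}) over the sets with $\omega(J)\geq1$. Let $k:=|J|$. If $k=1$ or $k>K$, then Lemma \ref{lem:stairs}(a) allows $W(J)=k$. For $2\leq k\leq K$, Lemma \ref{lem:stairs}(a) and (b) allow
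\[
W(J)=\omega(J)\big(w_k+\nu(J)\,w_{k-1}\big).
\]
Note that $2w_k\geq k-1$ and $w_k+w_{k-1}\geq k-1$. There are three cases.
\begin{itemize}
\item If $\omega(J)\geq3$ or $\nu(J)\geq2$, then $W(J)\geq k$.
\item If $\omega(J)=1$ and $\nu(J)=0$, then $W(J)=\lfloor k/2\rfloor$, and there are $O(n^{\lfloor k/2\rfloor})$ such sets by Lemma \ref{lem:countS}(b).
\item Otherwise $W(J)\geq k-1$, and there are $O(n^{k-1})$ such sets by Lemma \ref{lem:countS}(a).
\end{itemize}
Thus (\ref{eq:goal}) holds. By (\ref{eq:cosh}), $c\to2+\cosh1$ as $K\to\infty$, and we are done.
\end{proof}

\end{document}
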